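\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Dz}{\mathrm{D}z}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof that message-passing and replicon instabilities coincide in the mean-field theory of the binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation and the replica method each supply a stability criterion for the binary perceptron storing random patterns. Zhao, Qiu, Xie and Huang evaluated both criteria and found that they coincide. We give a short proof in the same setting: belief propagation is described by density evolution with independent incoming messages, and the replica symmetric saddle point is tested by the Hessian continued to zero replicas. The product rule gives the action of this Hessian on an arbitrary fluctuation in a single formula. The formula shows that the replicon eigenvalues are the mean squared slopes of the two message-update functions, and the same two numbers govern the growth of a small random perturbation of the messages. The equivalence follows without evaluating either criterion or solving an eigenvalue problem. We also show that no other mode of the Hessian becomes unstable.
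\end{abstract}

\maketitle

\section{Introduction}

The statistical mechanics of learning has two main tools. The cavity method leads to an algorithm, belief propagation (BP), which is unstable when a small perturbation of its messages grows under iteration. The replica method leads to a saddle point problem for an overlap matrix. Its replica symmetric (RS) solution is unstable when the Hessian changes sign along the replicon modes of de Almeida and Thouless (AT)~\cite{AT}. Kabashima showed that these instabilities agree in mean-field spin glasses~\cite{Kabashima}.

For the binary perceptron, whose replica theory goes back to Refs.~\cite{GD,KM}, the agreement was established by Zhao, Qiu, Xie and Huang~\cite{ZQXH}. They derive the growth rate of a perturbation from functional equations for the message distributions. They then compute three kinds of Hessian entries, separately for the energy and entropy terms, construct three families of eigenvectors, and compare the resulting integrals with the growth rate.

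Related results are known in other settings. Cavity stability was identified with the AT condition for perceptrons with continuous weights in Ref.~\cite{LW}, and Ref.~\cite{Zdeborova} relates several stability criteria on sparse graphs. The AT condition governs Bolthausen's iteration for the Thouless--Anderson--Palmer equations~\cite{Bolthausen}, whose perceptron version is used in rigorous work on the capacity with Gaussian patterns~\cite{DS,BHuang}. One can also avoid the Hessian by expanding a free energy with broken replica symmetry~\cite{AAAB}, which must then be constructed first.

Here we give a short proof of the result of Ref.~\cite{ZQXH}: the macroscopic fixed points of BP are the RS saddle points, and if one BP step at such a point multiplies the variance of a perturbation by $\gamma$, then the replicon determinant is $\gamma-1$. The two sides are defined as in that work. BP is described by density evolution, in which incoming messages are independent, and the Hessian is computed for $n$ replicas and continued to $n=0$. Given these definitions, no further approximation is made.

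The main simplification is on the replica side. We turn derivatives with respect to the order parameters into derivatives with respect to external fields, and apply the product rule. This treats the energy and entropy terms together and yields Eq.~(\ref{hess}), from which the replicon eigenvalue is read off in the form that BP produces.

Several ingredients are borrowed. The conversion of derivatives is the identity of Plackett and Price~\cite{Plackett,Price}, long used in replica theory to derive Parisi's equation~\cite{Duplantier,Franz}. The description of replicons by vanishing row sums is standard~\cite{BM}. Expressions for replicon eigenvalues through derivatives of a single-site free energy are known from the theory of replica symmetry breaking~\cite{Gyorgyi,Franz}. Our BP argument is the variance calculation of Refs.~\cite{Kabashima,ZQXH}, shortened and with its large-$N$ limit justified.

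\section{Binary perceptron}

The perceptron has $N$ synapses $J_i=\pm1$ and must classify $P$ patterns, with $P/N\to\alpha>0$. After the labels are absorbed into the patterns, the entries $\xi_i^\mu$ are independent uniform signs, and the number of solutions is
\begin{equation}
\mathrm{Z}=\sum_{\mathbf J}\prod_{\mu=1}^P\Theta\Big(\frac1{\sqrt N}\sum_iJ_i\xi_i^\mu\Big),
\end{equation}
where $\Theta$ is the indicator of $(0,\infty)$.

Let $G$ be the standard Gaussian density, $\Dz=G(z)\dd z$, $H(u)=\int_u^\infty\Dz$ and $R=G/H$. We use the elementary facts
\begin{equation}\label{mills}
R'(u)=R(u)[R(u)-u],\qquad \lim_{u\to-\infty}R(u)=0,\qquad \lim_{u\to+\infty}R(u)/u=1.
\end{equation}
They imply that $R$ and all its derivatives grow at most polynomially, which justifies the differentiations under Gaussian integrals below.

Both methods are built on one weight for a pattern and one for a synapse,
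\begin{equation}\label{psi}
\psi_0(x;q)=H\Big(-\frac{x}{\sqrt{1-q}}\Big),\qquad
\psi_1(x;\hat q)=2e^{-\hat q/2}\cosh x,
\end{equation}
where $0\le q<1$ and $\hat q\ge0$. Put $f_k=\psi_k'/\psi_k$, with primes on $\psi_k$ and $f_k$ denoting $\partial/\partial x$. Thus $f_0=R(-x/\sqrt{1-q})/\sqrt{1-q}$ and $f_1=\tanh x$. The mean square and the mean squared slope of $f_k$ are
\begin{equation}\label{MG}
M_k(p)=\int\Dz\,f_k(\sqrt p\,z;p)^2,\qquad
\Gamma_k(p)=\int\Dz\,f_k'(\sqrt p\,z;p)^2 .
\end{equation}

\section{Message passing equations for learning}

BP updates cavity fields $h_{j\to\mu}$, with magnetizations $m_{j\to\mu}=\tanh h_{j\to\mu}$, according to~\cite{BZ,ZQXH}
\begin{subequations}\label{bp}
\begin{align}
h^{\rm new}_{i\to\nu}&=\frac12\sum_{\mu\ne\nu}\ln
\frac{H\big(-(w_{\mu\to i}+\xi_i^\mu/\sqrt N)/\sqrt{\sigma_{\mu\to i}}\big)}
{H\big(-(w_{\mu\to i}-\xi_i^\mu/\sqrt N)/\sqrt{\sigma_{\mu\to i}}\big)},\\
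w_{\mu\to i}&=\frac1{\sqrt N}\sum_{j\ne i}\xi_j^\mu m_{j\to\mu},\qquad
\sigma_{\mu\to i}=\frac1N\sum_{j\ne i}(1-m_{j\to\mu}^2).
\end{align}
\end{subequations}
Each logarithm is an increment of $\ln\psi_0$, and hence an integral of $f_0$. The update is therefore exactly
\begin{equation}\label{update}
h^{\rm new}_{i\to\nu}=\frac1{\sqrt N}\sum_{\mu\ne\nu}\xi_i^\mu\,g_N(w_{\mu\to i},\sigma_{\mu\to i}),\qquad
g_N(w,\sigma)=\frac12\int_{-1}^1 f_0\Big(w+\frac s{\sqrt N};1-\sigma\Big)\dd s .
\end{equation}
As $N\to\infty$, $g_N$ and $\partial_wg_N$ converge to $f_0(w;1-\sigma)$ and $f_0'(w;1-\sigma)$, uniformly on compact subsets of $\mathbb R\times(0,1]$.

\section{Evolution of the field distribution}
\label{sec-de}

One step of \emph{density evolution} is defined as follows~\cite{Kabashima,ZQXH}. The incoming messages are drawn from the current distribution, independently of each other and of the patterns. The update is applied, and the limiting distribution of an outgoing message as $N\to\infty$ becomes the next distribution.

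Let the fields at step $t$ have distribution $\mathcal N(0,F^t)$, and put $Q^t=M_1(F^t)$. For fixed $\mu$ and $j\ne i$, the central limit theorem and the law of large numbers give the convergence in distribution
\begin{equation}\label{clt}
(h_{j\to\mu},\,w_{\mu\to i},\,\sigma_{\mu\to i})\ \Longrightarrow\ (\sqrt{F^t}\,\tilde z,\ \sqrt{Q^t}\,z,\ 1-Q^t).
\end{equation}
The standard Gaussians $\tilde z$ and $z$ are independent, because the term $j$ contributes at most $N^{-1/2}$ to $w_{\mu\to i}$. At the random point $(w_{\mu\to i},\sigma_{\mu\to i})$, every moment of $g_N$, $\partial_wg_N$ and $\partial_\sigma g_N$ is bounded uniformly in $N$ (Appendix~\ref{app-a}). We may therefore pass to the limit in the expectations below.

The terms of the sum in Eq.~(\ref{update}) are independent and centered, with total variance $\frac{P-1}N\E g_N^2\to\alpha M_0(Q^t)$. By Lyapunov's central limit theorem, the next distribution is $\mathcal N(0,F^{t+1})$, where
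\begin{equation}\label{se}
Q^t=M_1(F^t),\qquad F^{t+1}=\alpha M_0(Q^t).
\end{equation}

\section{Microscopic instability of the message passing iteration}
\label{sec-micro}

To test stability, one attaches to each incoming field an independent perturbation $\delta h_{j\to\mu}\sim\mathcal N(0,\Delta^t)$ and propagates it by the linearized update. The chain rule applied to Eq.~(\ref{update}) gives
\begin{subequations}\label{lin}
\begin{align}
\delta h^{\rm new}_{i\to\nu}&=\frac1N\sum_{\mu\ne\nu}\sum_{j\ne i}\xi_i^\mu D_{\mu j}\,\delta h_{j\to\mu},\\
D_{\mu j}&=f_1'(h_{j\to\mu})\Big[\xi_j^\mu\,\partial_wg_N-\frac{2m_{j\to\mu}}{\sqrt N}\,\partial_\sigma g_N\Big].
\end{align}
\end{subequations}
The perturbations are centered and independent of each other and of the coefficients. The variance of the sum is thus $N^{-2}(P-1)(N-1)\Delta^t\,\E D_{\mu j}^2$. The second term in the bracket tends to zero in mean square, so Eq.~(\ref{clt}) gives $\E D_{\mu j}^2\to\Gamma_0(Q^t)\Gamma_1(F^t)$. Hence
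\begin{equation}\label{gain}
\Delta^{t+1}=\alpha\,\Gamma_0(Q^t)\,\Gamma_1(F^t)\,\Delta^t .
\end{equation}
In the limit, the outgoing field and its perturbation are again independent centered Gaussians (Appendix~\ref{app-a}), so the step can be repeated. At a fixed point $(Q,F)$ of Eq.~(\ref{se}), every step multiplies the variance by
\begin{equation}\label{gamma}
\gamma=\alpha\,\Gamma_0(Q)\,\Gamma_1(F).
\end{equation}
The perturbation decays if $\gamma<1$ and grows if $\gamma>1$.

\section{Equilibrium analysis via replicas}

The replica method describes $N^{-1}\ln\E\,\mathrm Z^n$ by a saddle point of the action~\cite{KM,ZQXH}
\begin{equation}\label{action}
\mathcal A=-\sum_{a<b}q^{ab}\hat q^{ab}+\alpha G_0(\{q^{ab}\})+G_1(\{\hat q^{ab}\}).
\end{equation}
The energy and entropy terms are $G_k=\ln W_k|_{\bm x=0}$, where
\begin{subequations}
\begin{align}
W_0&=\Pr\big(t^a+x_a>0\ \text{ for }a=1,\dots,n\big),\\
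W_1&=\sum_{\{J^a=\pm1\}}\exp\Big(\sum_{a<b}\hat q^{ab}J^aJ^b+\sum_ax_aJ^a\Big).
\end{align}
\end{subequations}
Here $(t^a)$ is a centered Gaussian vector with unit variances and positive definite covariance matrix $(q^{ab})$. We have inserted external fields $\bm x=(x_1,\dots,x_n)$.

From now on the two terms are treated together. We drop the index $k$, write $p^{ab}$ for $q^{ab}$ or $\hat q^{ab}$, and set $\partial_a=\partial/\partial x_a$. Only two properties of the smooth function $W$ are needed. The first is
\begin{equation}\label{heat}
\frac{\partial W}{\partial p^{ab}}=\partial_a\partial_bW\qquad(a<b).
\end{equation}
For $W_1$, both sides insert a factor $J^aJ^b$. For $W_0$, we integrate the density of $(t^a+x_a)$ over the positive orthant, and both sides multiply the Fourier transform of this density at $\bm\lambda$ by $-\lambda^a\lambda^b$.

The second property is that, at an RS point $p^{ab}=p$,
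\begin{equation}\label{product}
W=\int\Dz\,\prod_{a=1}^n\psi(y_a;p),\qquad y_a=\sqrt p\,z+x_a .
\end{equation}
For $W_0$, write $t^a=\sqrt q\,z+\sqrt{1-q}\,z^a$ with independent standard Gaussians. For $W_1$, use $e^{\hat q\sum_{a<b}J^aJ^b}=e^{-n\hat q/2}\int\Dz\,e^{\sqrt{\hat q}\,z\sum_aJ^a}$.

Since $\psi'=f\psi$, Eqs.~(\ref{heat}) and (\ref{product}) give
\begin{equation}\label{grad}
\frac{\partial\ln W}{\partial p^{ab}}\bigg|_{\bm x=0}=\langle f^2\rangle_n,\qquad
\langle O\rangle_n=\frac{\int\Dz\,\psi^nO}{\int\Dz\,\psi^n},
\end{equation}
with all functions evaluated at $\sqrt p\,z$. The \emph{replica limit} consists in treating $n$ as real in such expressions and setting $n=0$. Then $\langle f_k^2\rangle_0=M_k$ and $\langle f_k'^2\rangle_0=\Gamma_k$. In particular, the stationarity conditions of $\mathcal A$ become
\begin{equation}\label{rs}
q=M_1(\hat q),\qquad \hat q=\alpha M_0(q).
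\end{equation}
These are the fixed-point equations of Eq.~(\ref{se}), with $(q,\hat q)=(Q,F)$.

\section{Instability of the replica symmetric saddle point}
\label{sec-rs}

Let $\mathbf H_k$ be the Hessian of $G_k$ at an RS point, with $n\ge4$. A common eigenvector of $\mathbf H_0$ and $\mathbf H_1$, with eigenvalues $\lambda_0$ and $\lambda_1$, contributes the block
\begin{equation}\label{block}
\begin{bmatrix}\alpha\lambda_0&-1\\-1&\lambda_1\end{bmatrix}
\end{equation}
to the Hessian of $\mathcal A$. As in Refs.~\cite{GD,ZQXH}, the mode is called stable, marginal or unstable according as the determinant $\alpha\lambda_0\lambda_1-1$ is negative, zero or positive in the replica limit. The negative sign is the stable one because $\hat q^{ab}$ is integrated in the imaginary direction.

Take any fluctuation $\eta^{ab}=\eta^{ba}$, with $\eta^{aa}=0$. Let $r_a=\sum_b\eta^{ab}$ be its row sums, and let $r=\frac12\sum_ar_a$. By Eqs.~(\ref{heat}) and (\ref{product}), for $c<d$,
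\begin{equation}\label{second}
\sum_{a<b}\eta^{ab}\frac{\partial^2W}{\partial p^{ab}\partial p^{cd}}
=\int\Dz\;\partial_c\partial_d\Big[S\prod_a\psi(y_a)\Big],\qquad
S=\sum_{a<b}\eta^{ab}f(y_a)f(y_b).
\end{equation}
At $\bm x=0$ all the $y_a$ are equal, so that
\begin{equation}
S=rf^2,\qquad \partial_cS=r_c\,ff',\qquad \partial_c\partial_dS=\eta^{cd}f'^2 .
\end{equation}
By the product rule, the integrand of Eq.~(\ref{second}) is $\psi^n[\partial_c\partial_dS+f\,\partial_cS+f\,\partial_dS+f^2S]$. To pass from $W$ to $\ln W$, we divide by $W$ and subtract the product of the first derivatives, which is $r\langle f^2\rangle_n^2$ by Eq.~(\ref{grad}). The result is
\begin{equation}\label{hess}
\boxed{\;(\mathbf H\eta)^{cd}=\langle f'^2\rangle_n\,\eta^{cd}
+\langle f^2f'\rangle_n\,(r_c+r_d)
+\big(\langle f^4\rangle_n-\langle f^2\rangle_n^2\big)\,r\;}
\end{equation}

The replicon modes are the fluctuations whose row sums all vanish. For them only the first term survives, so each is an eigenvector of $\mathbf H_k$ with eigenvalue $\langle f_k'^2\rangle_n$. In the replica limit, the determinant of the block (\ref{block}) is therefore
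\begin{equation}\label{det}
\alpha\,\Gamma_0(q)\,\Gamma_1(\hat q)-1=\gamma-1 .
\end{equation}
Together with Eqs.~(\ref{gamma}) and (\ref{rs}), this proves the equivalence.

\medskip
\noindent\textbf{Theorem.} \emph{Let $\alpha>0$. Describe BP by the density evolution of Secs.~\ref{sec-de} and \ref{sec-micro}, and take the replica limit of the action (\ref{action}). Then the fixed points $(Q,F)$ of density evolution are exactly the RS saddle points $(q,\hat q)\in[0,1)\times[0,\infty)$. At any such point, each BP step multiplies the variance of the perturbation by $\gamma=\alpha\Gamma_0(q)\Gamma_1(\hat q)$, and the replicon determinant is $\gamma-1$. Thus the variance decays, stays constant or grows exactly when the replicon modes are stable, marginal or unstable, respectively.}
\medskip

Appendix~\ref{app-b} adds that the fixed point exists exactly when $\alpha<4/\pi$, that it is unique, and that all other modes are stable there. The RS solution is therefore unstable if and only if $\gamma>1$.

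The proof did not require the value of $\gamma$. To recover it, use Eq.~(\ref{mills}) in $f_0'=-R'(-x/\sqrt{1-q})/(1-q)$ and change $z$ to $-z$. With $Z=\sqrt{q/(1-q)}\,z$, the common critical condition $\gamma=1$ reads
\begin{equation}
\frac{\alpha}{(1-q)^2}\int\Dz\,\Big(\frac{G(Z)}{H(Z)}\Big)^2\Big(Z-\frac{G(Z)}{H(Z)}\Big)^2
\int\frac{\Dz}{\cosh^4(\sqrt{\hat q}\,z)}=1,
\end{equation}
which is Eqs.~(15) and (26) of Ref.~\cite{ZQXH}.

\section{Conclusion}

Within density evolution and the replica limit, both stability criteria of the binary perceptron are set by the mean squared slopes of $f_0$ and $f_1$. The proof also explains the agreement. When the row sums of $\eta$ vanish, the function $S$ in Eq.~(\ref{second}) equals
\begin{equation}
S=-\frac12\sum_{a<b}\eta^{ab}\,[f(y_a)-f(y_b)]^2 .
\end{equation}
A replicon thus sees only squared differences between copies of a BP update that receive different inputs. For nearby inputs, such a squared difference is what the algorithmic test measures.

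We have not proved that density evolution describes BP on a fixed set of patterns, which Ref.~\cite{ZQXH} supports by simulation, nor that the replica limit describes the Gibbs measure. As in that work, these two prescriptions define the quantities being compared.

\appendix

\section{Moment bounds for the BP iteration}
\label{app-a}

By Eq.~(\ref{mills}), for $0<\sigma\le1$ the functions $g_N$, $\partial_wg_N$ and $\partial_\sigma g_N$ are bounded in absolute value by a polynomial in $|w|$ and $1/\sigma$ that does not depend on $N$. It suffices to bound the moments of these two variables. For $N\ge2$, real $s$ and $\ell\ge1$,
\begin{equation}
\E\,e^{sw_{\mu\to i}}\le\cosh^N(s/\sqrt N)\le e^{s^2/2},\qquad
\E\,\sigma_{\mu\to i}^{-\ell}\le2^\ell\int\Dz\,\cosh^{2\ell}(\sqrt{F^t}\,z)<\infty .
\end{equation}
The first bound uses $|m_{j\to\mu}|\le1$. The second is Jensen's inequality, since $\sigma_{\mu\to i}$ is at least half the average of $\cosh^{-2}h_{j\to\mu}$ over $j\ne i$.

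For the joint limit of the outgoing field and its perturbation, write
\begin{equation}
(h^{\rm new}_{i\to\nu},\delta h^{\rm new}_{i\to\nu})=\frac1{\sqrt N}\sum_{\mu\ne\nu}\xi_i^\mu\,\big(g_N(w_{\mu\to i},\sigma_{\mu\to i}),\,Y_\mu\big),\qquad
Y_\mu=\frac1{\sqrt N}\sum_{j\ne i}D_{\mu j}\,\delta h_{j\to\mu}.
\end{equation}
The terms of the sum over $\mu$ are independent and centered. Given the fields and patterns, $Y_\mu$ is a centered Gaussian of variance $\Delta^tN^{-1}\sum_{j\ne i}D_{\mu j}^2$. Hence $\E[g_NY_\mu]=0$ and $\E Y_\mu^4\le3(\Delta^t)^2\,\E D_{\mu j}^4$, which is bounded in $N$. Lyapunov's theorem gives a centered Gaussian limit with covariance $\mathrm{diag}(F^{t+1},\Delta^{t+1})$.

\section{Stability of the remaining modes}
\label{app-b}

This appendix is not needed for the Theorem. It proves the stability of the non-replicon modes, which Ref.~\cite{ZQXH} takes from the literature.

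Since $\sum_{a<b}\eta^{ab}(s_a+s_b)=\sum_ar_as_a$, the orthogonal complement of the replicon modes consists of the fluctuations $s_a+s_b$. It is spanned by those with $\sum_as_a=0$, for which $r_a=(n-2)s_a$ and $r=0$, and by the constant fluctuation $1$, for which $r_a=n-1$ and $r=n(n-1)/2$. By Eq.~(\ref{hess}), both kinds are eigenvectors, and both eigenvalues become $\langle f'^2-2f^2f'\rangle_0$ at $n=0$.

Each weight in Eq.~(\ref{psi}) obeys $\partial_p\psi=-\psi''/2$, so $\partial_pf=-f''/2-ff'$. Gaussian integration by parts gives
\begin{equation}
\frac{\dd M}{\dd p}=\big\langle2f\,\partial_pf+\tfrac12(f^2)''\big\rangle_0=\langle f'^2-2f^2f'\rangle_0 .
\end{equation}
For these modes the determinant of the block (\ref{block}) is thus $T'(\hat q)-1$, where $T(F)=\alpha M_0(M_1(F))$ is the map in Eq.~(\ref{se}).

To show that it is negative, we use a decomposition of Nakajima~\cite{Nakajima}, who proved existence and uniqueness of the RS saddle point. For $F>0$,
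\begin{equation}\label{ratio}
\frac{T(F)}F=\alpha\,\frac{B(M_1(F))}{A(F)},\qquad A(F)=F[1-M_1(F)]^2,\qquad B(q)=(1-q)^2M_0(q).
\end{equation}
As in that work, a change of variable gives
\begin{equation}
A(F)=\frac1{2\pi}\bigg(\int_{-\infty}^\infty\frac{e^{-h^2/(2F)}}{\cosh^2h}\,\dd h\bigg)^2 ,
\end{equation}
so $A'>0$ and $A$ increases from $0$ to $2/\pi$.

Reference~\cite{Nakajima} proves that $B$ decreases for every nonnegative margin. Our margin is zero, and a shorter argument is available. Put $s=\sqrt{q/(1-q)}$. From $R^2=R'+uR$ and Gaussian integration by parts,
\begin{equation}
B(q)=\frac{\int\Dz\,R(sz)^2}{1+s^2}=\frac1s\int\Dz\,zR(sz)=\frac12\int\Dz\,z^2K(sz),
\end{equation}
where
\begin{equation}
K(u)=\frac{R(u)-R(-u)}u=-\frac1u\frac{\dd}{\dd u}\ln[H(u)H(-u)] .
\end{equation}
Now $4H(u)H(-u)$ is the probability that a standard planar Gaussian falls outside the square $[-|u|,|u|]^2$. Polar coordinates give the classical formula (cf.\ Ref.~\cite{Craig})
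\begin{equation}
H(u)H(-u)=\frac1\pi\int_0^{\pi/4}e^{-\frac12u^2\sec^2\theta}\,\dd\theta .
\end{equation}
Hence $K(u)$ is the mean of $\sec^2\theta\in[1,2]$ under the weight $e^{-\frac12u^2\sec^2\theta}$. Its derivative with respect to $u^2$ is minus half a variance, so $K$ decreases in $|u|$. Its limit is $1$ by Eq.~(\ref{mills}). It follows that $B'\le0$, and that $B\to1/2$ as $q\to1$.

Since $M_1$ increases from $0$ to $1$, the ratio (\ref{ratio}) has a strictly negative derivative and decreases from $+\infty$ to $\pi\alpha/4$. Also $T(0)>0$. A fixed point therefore exists exactly when $\alpha<4/\pi$, and it is unique. At that point $T'(F)-1=F\,\frac{\dd}{\dd F}[T(F)/F]<0$, so every non-replicon mode is stable.

\begin{thebibliography}{99}
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{Kabashima} Y. Kabashima, J. Phys. Soc. Jpn. \textbf{72}, 1645 (2003).
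\bibitem{GD} E. Gardner and B. Derrida, J. Phys. A \textbf{21}, 271 (1988).
\bibitem{KM} W. Krauth and M. M\'ezard, J. Phys. (France) \textbf{50}, 3057 (1989).
\bibitem{ZQXH} Y. Zhao, J. Qiu, M. Xie, and H. Huang, \emph{Equivalence between algorithmic instability and transition to replica symmetry breaking in perceptron learning systems}, arXiv:2111.13302.
\bibitem{LW} P. Luo and K. Y. M. Wong, \emph{The cavity approach to noisy learning in nonlinear perceptrons}, arXiv:cond-mat/0107405.
\bibitem{Zdeborova} L. Zdeborov\'a, \emph{Statistical physics of hard optimization problems}, arXiv:0806.4112, Appendix C.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{DS} J. Ding and N. Sun, \emph{Capacity lower bound for the Ising perceptron}, arXiv:1809.07742.
\bibitem{BHuang} B. Huang, \emph{Capacity threshold for the Ising perceptron}, arXiv:2404.18902.
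\bibitem{AAAB} L. Albanese, A. Alessandrelli, A. Annibale, and A. Barra, \emph{About the de Almeida--Thouless line in neural networks}, arXiv:2303.06375.
\bibitem{Plackett} R. L. Plackett, Biometrika \textbf{41}, 351 (1954).
\bibitem{Price} R. Price, IRE Trans. Inf. Theory \textbf{4}, 69 (1958).
\bibitem{Duplantier} B. Duplantier, J. Phys. A \textbf{14}, 283 (1981).
\bibitem{Franz} S. Franz, G. Parisi, M. Sevelev, P. Urbani, and F. Zamponi, \emph{Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems}, arXiv:1702.06919.
\bibitem{BM} A. J. Bray and M. A. Moore, J. Phys. C \textbf{12}, 79 (1979).
\bibitem{Gyorgyi} G. Gy\"orgyi, \emph{Techniques of replica symmetry breaking and the storage problem of the McCulloch--Pitts neuron}, arXiv:cond-mat/0010025.
\bibitem{BZ} A. Braunstein and R. Zecchina, Phys. Rev. Lett. \textbf{96}, 030201 (2006).
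\bibitem{Nakajima} S. Nakajima, \emph{Uniqueness of replica-symmetric saddle point for Ising perceptron}, arXiv:2512.23195.
\bibitem{Craig} J. W. Craig, in \emph{Proceedings of IEEE MILCOM '91} (1991), p. 571.
\end{thebibliography}

\end{document}
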